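# The Exact Rate of Extracting Independent Samples from Markov Chains with Continuous Distributions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Most guarantees for entropy estimators require independent samples, whereas the entropy rate of a Markov chain is estimated from one dependent trajectory. We determine how many independent samples a trajectory can be converted into. Consider a stationary, ergodic and aperiodic chain on $\mathbb R^d$ for which the ratio of the transition density to the stationary density is in $L^q$ for some $q>2$. Let $\tau$ be its largest integrated autocorrelation time. For each $k$ and $R$, we construct one procedure, not depending on the chain, that selects $\lfloor RN\rfloor$ blocks of $k$ consecutive states from $N$ observations. If $R<1/(\tau+k-1)$, the total variation distance between its output and an i.i.d. sample tends to zero. No smoothness is assumed. If $R>1/(\tau+k-1)$, every procedure fails on almost every member of a one-parameter family of small perturbations of the chain. If the ratio is only assumed to be in $L^q$ for all $q<2$, no single procedure achieves a positive rate.**

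## I. Introduction

The entropy rate of a stationary Markov chain is the entropy of a pair of consecutive states minus the entropy of one state. Both terms are well understood when independent and identically distributed (i.i.d.) samples are available. The Kozachenko-Leonenko (KL) estimator [1] has efficient weighted versions [2], and minimax rates over Lipschitz balls are known [3]. Results for dependent observations, such as [4], require a separate analysis of each estimator.

For discrete distributions, the dependence can largely be removed. The successors of the visits to a fixed state can be represented as an i.i.d. sequence [5], which is the basis of the optimal entropy rate estimator in [6]. Zhao and Lai [7] pointed out that this device is lost for continuous distributions, since no state is visited twice. Because of the dependence, they left their 2KL estimator, a difference of two KL estimators, without analysis. This raises a question that concerns all estimators at once. Can a continuous trajectory with an unknown kernel be converted into i.i.d. states, or i.i.d. pairs, and at what cost?

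The standard answer is to keep widely separated observations [8]. Under geometric mixing, the usual coupling bound requires gaps of order $\ln N$, which leaves $N/\ln N$ samples. The closest earlier result is due to de Bernardini, Gallesco and Popov [9]. On a compact space, they show that an unordered trajectory is close to an unordered i.i.d. sample, uniformly in its length, if the kernel is Hölder continuous and uniformly close to independence. For a fixed chain, making this error vanish requires growing gaps, and hence yields $o(N)$ samples. Exact sampling from an unknown chain has been studied on finite state spaces [10, 11]. Elias [12] obtained the optimal rate for the different task of extracting fair bits.

In this paper, we find the exact cost for ergodic, aperiodic chains whose density ratio is in $L^q$ for some $q>2$. Let $\tau$ be the largest integrated autocorrelation time of a function of the state. Then **one independent block of $k$ consecutive states costs $\tau+k-1$ observations**. For $k=1$, this says that the smallest effective sample size $N/\tau$, which is defined by matching variances [13], is to first order the number of i.i.d. samples that can actually be produced. For a reversible chain and $k=2$, the optimal rate is half the spectral gap. Every i.i.d. limit law or rate in probability transfers to the extracted sample, with no logarithmic loss.

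The constant is the one suggested by the efficiency theory of empirical averages [14]. The difficulty is to attain it in total variation without smoothness. Gaussian approximation of the whole experiment, as in [15], is not available, since it fails for rough densities even with independent data [16]. Nor do variances alone determine the answer. We show that below the integrability exponent two, no positive rate is universally achievable, even among chains with $\tau$ arbitrarily close to one.

Our method divides the space into bins, draws a random quota for each bin, and subsamples the observations according to these quotas. The main step of the analysis shows that, once the time order is discarded, the positions inside the bins are asymptotically independent. It combines Hoeffding's decomposition [17] with Lindeberg's replacement method [18]. Related second moment calculations, in which square integrability is also critical, appear in the broken sample problem [19, 20].

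## II. Preliminaries

Let $(X_t)_{t\in\mathbb Z}$ be a stationary Markov chain on a Borel set $S\subset\mathbb R^d$, with stationary density $\pi$ and transition density $p$. We observe $X_1,\ldots,X_N$. Define
$$r(x,y)=\frac{p(x,y)}{\pi(y)}.$$
Let $r_j$ be the density of $(X_0,X_j)$ with respect to $\pi\otimes\pi$, so that $r_1=r$. Unless stated otherwise, norms and inner products are taken with respect to products of stationary laws. Denote the transition operator by $P$, its adjoint by $P^*$, and the mean zero subspace of $L^c$ by $L^c_0$.

Fix $k\ge1$. We call $Z_t=(X_t,\ldots,X_{t+k-1})$ a *block* and denote its law by $\mu$. For $g,g'\in L^2(\mu)$, let
$$\Sigma(g,g')=\sum_{t\in\mathbb Z}\operatorname{Cov}(g(Z_0),g'(Z_t)),\qquad \sigma^2(g)=\Sigma(g,g).$$
The largest integrated autocorrelation time is
$$\tau=\sup\{\sigma^2(u):u\in L_0^2(\pi),\ \|u\|_2=1\},\tag{1}$$
in which $u$ is a function of a single state.

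An *extractor of rate $R$* is a sequence of randomized maps that take $X_1,\ldots,X_N$ to $n=\lfloor RN\rfloor$ points of $\mathbb R^{dk}$. It *succeeds* on a chain if
$$\mathrm{TV}\big(\text{law of the output},\ \mu^{\otimes n}\big)\to0\quad\text{as }N\to\infty,\tag{2}$$
in which TV is the total variation distance.

Constants $C$ may depend on the chain, $k$ and $R$. The notation $\tilde O$ hides fixed powers of $\ln N$.

## III. Proposed Method

Identify $\mathbb R^{dk}$ with $[0,1]$ through a fixed Borel isomorphism. Let $e_1,e_2,\ldots$ enumerate the indicators of the intervals $[0,x]$ with rational $x$. Set
$$K=\lfloor\ln N\rfloor,\qquad T=\lceil\ln^2N\rceil,\qquad \ell=T^2.$$
The trajectory is cut into stretches, each preceded by $T$ unused states.

### A. Pilot and Bins

The *pilot* consists of $\lceil\sqrt N\rceil$ stretches, each containing $T^3$ consecutive blocks. Averaging over these stretches gives estimates of
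$$\mathbb P(Z_1\le x,\ Z_t\le y),\qquad x,y\in[0,1],\quad 1\le t\le T^3.\tag{3}$$
The empirical quantiles of orders $1/K,\ldots,(K-1)/K$ of their first blocks divide $[0,1]$ into bins $B_1,\ldots,B_K$. Write
$$\boldsymbol\mu=(\mu(B_c))_{c<K},\qquad V=\operatorname{diag}(\boldsymbol\mu)-\boldsymbol\mu\boldsymbol\mu^\top .$$

### B. Pool and Control Statistic

A *batch with spacing* $a\ge k$ is a stretch of $a\ell$ consecutive blocks, which we relabel $Z_1,\ldots,Z_{a\ell}$. Its *members* are the disjoint blocks $Z_a,Z_{2a},\ldots,Z_{\ell a}$. Given an integer $4\le J\le K$, place $m_a$ batches with spacing $a$ after the pilot, in which
$$m_k=\left\lfloor\Big(1-\frac2J\Big)\frac{N}{k\ell}\right\rfloor,\qquad m_a=\left\lfloor\frac{N}{Ja2^a\ell}\right\rfloor\quad(a>k).$$
The total length is at most $(1-1/J+O(1/T))N$, so all stretches fit for large $N$.

The *pool* is the unordered collection of all members. Let $M=\ell\sum_am_a$ be its size, and let $\mathbf A$ be the vector of its counts in $B_1,\ldots,B_{K-1}$.

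For a batch with spacing $k$, define
$$D(g)=\sum_{i=1}^{\ell}g(Z_{ik})-\frac1k\sum_{t=1}^{k\ell}g(Z_t).$$
This has mean zero for every stationary chain. The *control statistic* is
$$\mathbf D=\sum_{\text{batches with spacing }k}\big(D(e_1),\ldots,D(e_J)\big)+\sqrt{N/J}\,\boldsymbol\xi,$$
in which $\boldsymbol\xi\sim\mathcal N(0,I_J)$ is generated independently. Let
$$\Gamma_J=\operatorname{Cov}(\mathbf A,\mathbf D)\operatorname{Cov}(\mathbf D)^{-1},\qquad \Omega_J=M^{-2}\operatorname{Cov}(\mathbf A-\Gamma_J\mathbf D),$$
with covariances computed for fixed bins and independent batches. These matrices and $V$ are explicit functions of the probabilities (3). Denote their plug-in estimates by $\hat\Gamma_J,\hat\Omega_J,\hat V$.

### C. Quotas and Selection

1. Using only the pilot, choose the smallest $J\in\{4,\ldots,K\}$ such that
$$n\le\Big(1-\frac3J\Big)\frac Nk,\qquad n\hat\Omega_J\preceq\Big(1-\frac1J\Big)\hat V.\tag{4}$$
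2. Generate $\mathbf G\sim\mathcal N(0,\hat V-n\hat\Omega_J)$. Round the coordinates of
$$\frac nM(\mathbf A-\hat\Gamma_J\mathbf D)+\sqrt n\,\mathbf G\tag{5}$$
to the nearest integers $Q_1,\ldots,Q_{K-1}$, and let $Q_K=n-\sum_{c<K}Q_c$.
3. For each $c$, select $Q_c$ pool elements in $B_c$, uniformly without replacement. Output the selected blocks in uniformly random order.

If a step cannot be carried out, the output is arbitrary.

The control statistic uses the overlapping blocks, which are absent from the pool, to reduce the variance of the counts. The vector $\mathbf G$ then raises this variance to that of a multinomial vector. The batches with large spacing supply a nearly independent background, which hides the dependence among the other members.

## IV. Convergence Analysis

**Assumption 1.** *The stationary chain of Section II satisfies:*

*(a) $\|r\|_q<\infty$ for some $q>2$;*

*(b) it is ergodic and aperiodic, in the sense that $P$ has no eigenvalue of modulus one on $L_0^2(\pi)$.*

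The support may be unbounded, and the densities may vanish or be discontinuous. Assumption 1 holds under the conditions of [7]. The extractor does not need to know $q$ or a mixing time.

**Theorem 1.** *Fix $k\ge1$ and $R>0$. The extractor of Section III succeeds on every chain that satisfies Assumption 1 and*
$$R<\frac1{\tau+k-1}.\tag{6}$$
*Moreover, let $S$ have finite volume, and let $\mathcal P$ be a compact subset of $L^1(S^2)$ consisting of transition densities with common bounds $0<f_L\le p\le f_U<\infty$. If every member of $\mathcal P$ satisfies (6), then (2) holds uniformly over $\mathcal P$.*

The first $T$ states are unused. Hence (2) also holds for any initial law from which the chain converges to $\pi$ in total variation.

The next theorem shows that the rate is optimal. A converse must involve more than one chain, since an extractor tailored to a single chain can ignore its input.

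**Theorem 2.** *Suppose that Assumption 1 holds and $R>1/(\tau+k-1)$. There exist a bounded function $\zeta$ and $\theta_0>0$ such that the kernels*
$$p_\theta(x,y)=(1+\theta\zeta(x,y))\,p(x,y),\qquad|\theta|\le\theta_0,$$
*define stationary chains satisfying Assumption 1, and every extractor of rate $R$ fails on $p_\theta$ for Lebesgue almost every $\theta\in[-\theta_0,\theta_0]$.*

The exponent two in Assumption 1(a) is critical.

**Theorem 3.** *Let $d=1$, $k\ge1$, $R>0$ and $\epsilon>0$. Every extractor of rate $R$ fails on some uniformly ergodic stationary chain on $[0,1]$, with a transition density, for which $\tau\le1+\epsilon$ and $\|r\|_q<\infty$ for all $1\le q<2$.*

Since processing cannot increase total variation, Theorem 1 with $k=2$ has the following consequence.

**Corollary 1.** *Suppose that Assumption 1 holds, $R<1/(\tau+1)$, and the entropy rate $\bar h$ is finite. Let $\hat h_n$ be any estimator based on $n$ pairs. The laws of $\hat h_n-\bar h$ on the extracted pairs and on $n$ i.i.d. copies of $(X_1,X_2)$ differ by $o(1)$ in total variation. This holds uniformly over each class $\mathcal P$ in Theorem 1.*

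The corollary applies, for instance, to the 2KL estimator computed from the extracted pairs and their first coordinates. The Lipschitz class of [7] is compact by the Arzelà-Ascoli theorem, and $\tau$ is bounded on it. Thus one positive rate works uniformly over that class.

We prove Theorem 1 in Sections IV-A to IV-D, and then the two converses.

### A. Mixing and Variance Bounds

**Lemma 1.** *There is $\rho<1$ such that $\|r_j\|_q\le\|r\|_q$ and $\|r_j-1\|_2\le C\rho^j$ for all $j\ge1$, and $\|r_j-1\|_4\le C\rho^j$ for all large $j$.*

*Proof.* The first bound follows from Jensen's inequality. The operator $P$ is Hilbert-Schmidt, hence compact, so its spectral radius on $L^2_0$ is less than one. The second bound follows from $\|r_j-1\|_2\le\|r\|_2\|P^{j-1}\|_{L_0^2\to L_0^2}$.

Hölder's inequality gives $\|Pu\|_q\le\|r\|_q\|u\|_2$. Since $|Pu|^c\le P|u|^c$, the operator $P$ maps $L^{2c}$ boundedly into $L^{qc}$ for all $c\ge1$. The same is true of $P^*$. Thus $P^i$ and $P^{*i}$ are bounded from $L^2$ to $L^4$ for some $i$. By Minkowski's integral inequality, so is their tensor product. Finally, $r_{j+2i}-1=(P^i\otimes P^{*i})(r_j-1)$. ∎

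We also regard $r_j$ as a function of two blocks, evaluated at the last state of the first block and the first state of the second. For $t\ge k$, the pair $(Z_0,Z_t)$ has density $r_{t-k+1}$ with respect to $\mu\otimes\mu$. The joint density of several disjoint blocks is the product of these densities over consecutive pairs. Lemma 1 implies
$$|\operatorname{Cov}(g(Z_0),g'(Z_t))|\le C\rho^{|t|}\|g\|_2\|g'\|_2.\tag{7}$$

Making all stretches of Section III independent changes their joint law by at most $CN\rho^T=o(1)$ in total variation. In the proof of Theorem 1, we therefore treat them as independent.

**Lemma 2.** *Let $\Lambda=\tau+k-1$. Then $\Lambda\ge k$, and $\sigma^2(g)\le\Lambda\operatorname{Var}g(Z_1)$ for all $g\in L^2(\mu)$.*

*Proof.* On the infinite dimensional space $L^2_0(\pi)$, the form $\sigma^2(u)-\|u\|_2^2$ is compact. It tends to zero along an orthonormal sequence, so $\tau\ge1$.

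Write the Doob decomposition $g(Z_1)-\mathbb Eg(Z_1)=u(X_1)+\sum_{j=2}^kd_j$, in which
$$d_j=\mathbb E[g(Z_1)|X_1,\ldots,X_j]-\mathbb E[g(Z_1)|X_1,\ldots,X_{j-1}].$$
By the Markov property, the time shifts of $d_j$ are martingale differences. Hence $\sigma^2(d_j)=\mathbb Ed_j^2$. Since $\sigma$ is a seminorm, the Cauchy-Schwarz inequality gives
$$\sigma(g)\le\sqrt\tau\|u\|_2+\sum_{j=2}^k(\mathbb Ed_j^2)^{1/2}\le\sqrt\Lambda\,\Big(\|u\|_2^2+\sum_{j=2}^k\mathbb Ed_j^2\Big)^{1/2}.$$
The last bracket equals $\operatorname{Var}g(Z_1)$. ∎

### B. Independence Inside the Bins

For $F\in L^1(\mu^{\otimes b})$ and $I\subset\{1,\ldots,b\}$, let $F^I$ be obtained by integrating out the variables outside $I$. Let $F_I$ be $F^I$ centered in each variable in $I$. Hoeffding's decomposition is $F=\sum_IF_I$, and
$$\|F_I\|_2\le\|F^I\|_2,\qquad\|F_I\|_1\le2^{|I|}\|F\|_1.$$
Let Sym denote averaging over all permutations of the $b$ variables. If $G$ depends on $l$ variables and is centered in each, then $\operatorname{Sym}G$ is an average of $\binom bl$ orthogonal functions, each of norm at most $\|G\|_2$. Therefore
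$$\|\operatorname{Sym}G\|_2\le\binom bl^{-1/2}\|G\|_2\le\Big(\frac lb\Big)^{l/2}\|G\|_2.\tag{8}$$

The following lemma is a variant of the main theorem of [9], with an $L^4$ condition in place of the uniform and Hölder conditions.

**Lemma 3.** *Let $W_1,\ldots,W_b$ be a Markov sequence with marginals $\mu$. Suppose that, for $s<t$, the pair $(W_s,W_t)$ has density $1+u_{st}$, with $\|u_{st}\|_4\le\kappa_{t-s}$. If $\kappa=\sum_j\kappa_j\le1/50$, then a uniformly random ordering of the sequence is within $C\kappa$ of $\mu^{\otimes b}$ in total variation, for an absolute constant $C$.*

*Proof.* Let $F$ be the joint density. For $I=\{t_1<\cdots<t_l\}$, we have $F^I=\prod_{i<l}(1+u_{t_it_{i+1}})$. Expand this product over subsets of the $l-1$ links.

A term vanishes after centering unless its links cover all $l$ vertices. In that case, the links form $j\le l/2$ paths and there are $l-j$ of them. Separating odd and even links and applying the Cauchy-Schwarz inequality bounds the $L^2$ norm of the term by the product of the $L^4$ norms of its factors.

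For a fixed pattern of links, sum over the starting points of the paths and the lengths of the links. The result is at most
$$\binom bj\kappa^{l-j}\le\Big(\frac{2eb}{l}\Big)^{l/2}\kappa^{l/2}.$$
There are at most $2^l$ patterns. By (8),
$$\|\operatorname{Sym}F-1\|_2\le\sum_{l\ge2}(8e\kappa)^{l/2}\le C\kappa.\qquad∎$$

Define the *resampled pool* by replacing each pool element in $B_c$ with an independent draw from $\mu(\cdot|B_c)$. The statistic $\mathbf D$ is left unchanged.

**Lemma 4.** *Fix $J$. Uniformly over partitions into intervals with $\max_c\mu(B_c)\le2/K$,*
$$\mathrm{TV}\big((\text{pool},\mathbf D),\ (\text{resampled pool},\mathbf D)\big)\to0.$$

*Proof.* Let $\mathcal E$ be conditional expectation given the bin. For a function of several blocks, $\mathcal E$ acts on each of them. Put
$$v_{i,t}(z)=\mathbb E[e_i(Z_t)|Z_0=z]-\mathbb Ee_i(Z_0),$$
$$\delta_N=\sum_{j\ge1}\|(1-\mathcal E)(r_j-1)\|_2+\sum_{i\le J}\sum_{t\in\mathbb Z}\|(1-\mathcal E)v_{i,t}\|_2.\tag{9}$$
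Each $e_i$ is constant on all bins but one, and these functions span a dense subspace of $L^2(\mu)$. Hence each term in (9) tends to zero, uniformly over the partitions. Lemma 1, (7) and dominated convergence give $\delta_N\to0$.

*Step 1: the background.* Fix a large spacing $a_0>k$. The batches with this spacing contribute $b=\ell m_{a_0}\asymp N$ members. By Lemmas 1 and 3, their unordered collection can be replaced by $b$ i.i.d. draws from $\mu$, at a cost $C\rho^{a_0}$ in total variation. Resampling preserves the i.i.d. law, so the same holds in the resampled pool. Call these draws the background. In Steps 2 and 3, constants may depend on $a_0$ and $J$.

Now resample the remaining batches one at a time. There are at most $N/\ell$ of them, so it suffices to show that each replacement costs $o(\ell/N)$, uniformly in the spacing. The other batches are independent of the one being replaced. It is therefore enough to consider this batch together with the background and $\boldsymbol\xi$.

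*Step 2: one batch.* Let $W_1,\ldots,W_\ell$ be its members. Let $\Delta$ be its contribution to $\mathbf D$ divided by $\sqrt{N/J}$, with $\Delta=0$ if the spacing exceeds $k$. Then $|\Delta|\le C\ell/\sqrt N$.

With respect to $\mu^{\otimes\ell}\otimes\mathcal N(0,I_J)$, the density of $(W,\Delta+\boldsymbol\xi)$ is
$$F(w,y)=f(w)\,\mathbb E[L_\Delta(y)|W=w],\qquad L_\Delta(y)=e^{\Delta\cdot y-|\Delta|^2/2},$$
in which $f$ is the density of $W$. With $H(y)=Ce^{2|y|}$, which is square integrable under the Gaussian law, we have for large $N$
$$L_\Delta\le H,\qquad|L_\Delta-1|\le|\Delta|H,\qquad|L_\Delta-1-\Delta\cdot y|\le|\Delta|^2H.\tag{10}$$
Resampling changes $F$ into $\mathcal EF$. Hence the cost is at most
$$\|\operatorname{Sym}(1-\mathcal E)F\|_1,\tag{11}$$
in which Sym acts on the $\ell+b$ blocks of the batch and the background. We use Hoeffding's decomposition in $w$, with $y$ as a parameter. The projection $\mathcal E$ commutes with this decomposition.

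Choose $\alpha\in(1/(q-1),1)$. Let $F'$ be the restriction of $F$ to the set on which every pair density of $(W_i,W_j)$, $i<j$, is at most $N^\alpha$. Let $F''=F-F'$. By Markov's inequality and Lemma 1,
$$\|F''\|_1\le C\ell^2N^{-\alpha(q-1)}.$$
Write
$$F=\sum_{|I|\le2}F_I+\sum_{|I|\ge3}F'_I+\Big(F''-\sum_{|I|\le2}F''_I\Big).$$
The last bracket has $L^1$ norm at most $C\ell^2\|F''\|_1=o(1/N)$.

*Step 3: the remaining terms.* The term $I=\emptyset$ is annihilated by $1-\mathcal E$.

For $I=\{i\}$, (10) gives
$$F^I=1+y\cdot\mathbb E[\Delta|W_i]+O(\ell^2H/N).$$
The coefficients in $D(g)$ sum to zero and have modulus at most one. Thus the $j$-th coordinate of $\sqrt{N/J}\,\mathbb E[\Delta|W_i]$ is a combination of the functions $v_{j,t}$ with coefficients of modulus at most one. By (8) and (9), the terms with $|I|=1$ contribute to (11) at most
$$\frac{C\ell}{\sqrt b}\Big(\frac{\delta_N}{\sqrt N}+\frac{\ell^2}N\Big)=o(\ell/N).$$

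For $I=\{i<j\}$ and spacing $a$, (10) gives
$$F^I=r_{(j-i)a-k+1}\,\big(1+O(\ell H/\sqrt N)\big).$$
The terms with $|I|=2$ therefore contribute at most
$$\frac Cb\Big(\ell\delta_N+\frac{\ell^3}{\sqrt N}\Big)=o(\ell/N).$$

For $|I|=l\ge3$, the marginal $(F')^I$ is at most $H$ times a product of $l-1$ consecutive pair densities, each truncated at $N^\alpha$. The square of a truncated density has integral at most $N^\alpha$ in its second argument. Integrating out the last $l-2$ variables gives $\|F'_I\|_2\le CN^{\alpha(l-2)/2}$. These terms contribute at most
$$C\sum_{l=3}^{\ell}\ell^l\Big(\frac lb\Big)^{l/2}N^{\alpha(l-2)/2}\le\frac1N\sum_{l\ge3}(C\ell^{3/2})^lN^{-(1-\alpha)(l-2)/2}=o(1/N).$$

Thus (11) is $o(\ell/N)$. The upper limit of the total cost is at most the error $C\rho^{a_0}$ from Step 1. Letting $a_0\to\infty$ completes the proof. ∎

### C. Choice of the Parameter

By the Vapnik-Chervonenkis inequality and a union bound over $t$, with probability tending to one all estimates of (3) have error at most $N^{-1/5}$. We condition on such a pilot from now on. Since $\mu$ has no atoms, for large $N$
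$$\frac1{2K}\le\mu(B_c)\le\frac2K,\qquad\|V^{-1}\|\le4K^2.$$
Moreover, $\operatorname{Cov}(\mathbf D)/N\succeq I_J/J$. All dimensions and batch lengths are $\tilde O(1)$, so $\Gamma_J=\tilde O(1)$ and
$$\|\hat V-V\|+\|\hat\Gamma_J-\Gamma_J\|+n\|\hat\Omega_J-\Omega_J\|=\tilde O(N^{-1/5}).\tag{12}$$

Lemma 4 requires $J$ to stay bounded although the number of bins grows.

**Lemma 5.** *Under (6), there is $J_0$, not depending on $N$ or the pilot, that satisfies (4) for all large $N$.*

*Proof.* Choose $\epsilon>0$ with $R(\Lambda+2\epsilon)<1$. By Lemma 1, the form
$$\mathcal K(g)=\sum_{i\ne0}\operatorname{Cov}(g(Z_0),g(Z_{ik}))$$
is given by a Hilbert-Schmidt operator. For $\|g\|_2\le1$ and $v\in L^2(\mu)$, define
$$\Phi(g,v)=\sigma^2(v)+2\Sigma(v,g-v)+k\mathcal K(g-v)+k\big(1-2\langle g,v\rangle+\|v\|_2^2\big).$$
The last bracket is at least $\|g-v\|_2^2$. In a batch with spacing $k$,
$$\sum_{i=1}^\ell g(Z_{ik})-D(v)=\frac1k\sum_{t=1}^{k\ell}v(Z_t)+\sum_{i=1}^\ell(g-v)(Z_{ik}).$$
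Hence, by (7), for fixed $v$ and uniformly in $g$,
$$\frac k\ell\operatorname{Var}\Big(\sum_{i=1}^\ell g(Z_{ik})-D(v)\Big)\le\Phi(g,v)+O(1/\ell).\tag{13}$$

The function $\Phi$ is weakly continuous in $g$ on the unit ball, and norm continuous in $v$. By Lemma 2,
$$\Phi(g,g)=\sigma^2(g)+k(1-\|g\|_2^2)\le\Lambda.$$
As $v$ ranges over finite linear combinations of the $e_i$, the weakly open sets $\{g:\Phi(g,v)<\Lambda+\epsilon\}$ therefore cover the unit ball. By weak compactness, there is a finite set $\mathcal V$ of such combinations with
$$\sup_{\|g\|_2\le1}\ \min_{v\in\mathcal V}\Phi(g,v)\le\Lambda+\epsilon.\tag{14}$$

Take $J$ so large that $\mathcal V$ lies in the span of $e_1,\ldots,e_J$. If $\beta^\top V\beta=1$, then $g=\sum_{c<K}\beta_c(\mathbf 1_{B_c}-\mu(B_c))$ has norm one. Choose $v=\sum_i\gamma_ie_i$ from (14). Since $\Gamma_J$ is the least squares coefficient,
$$\begin{aligned}n\beta^\top\Omega_J\beta&\le\frac n{M^2}\operatorname{Var}(\beta^\top\mathbf A-\gamma^\top\mathbf D)\\&\le\frac n{M^2}\Big[\frac{m_k\ell}k(\Lambda+\epsilon+o(1))+\frac{N|\gamma|^2}J+C(M-m_k\ell)\Big]\\&\le R(\Lambda+\epsilon)+\frac CJ+o(1).\end{aligned}$$
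The second line uses (13) for spacing $k$ and (7) for the other spacings. The third uses $M-m_k\ell\le N/J$ and the finiteness of $\mathcal V$.

For a sufficiently large fixed $J$, the last bound is eventually below $1-2/J$. Together with (12), this gives the second condition in (4). The first holds for large $J$ because $R<1/\Lambda\le1/k$. ∎

### D. Proof of Theorem 1

By Lemma 5, the chosen $J$ is at most $J_0$. We first show that the quotas are asymptotically multinomial.

Subtract $n\boldsymbol\mu$ from (5) and divide by $\sqrt n$. The resulting vector has mean zero, because $\mathbb E\mathbf A=M\boldsymbol\mu$ and $\mathbb E\mathbf D=0$. By (12), its covariance is $V+\tilde O(N^{-1/5})$. It is a sum of at most $N$ independent centered vectors of norm $\tilde O(N^{-1/2})$, and an independent Gaussian vector with covariance at least $\hat V/J$.

Convolving any indicator function with this Gaussian law gives a function whose third derivatives are $\tilde O(1)$. Replacing the summands one at a time by Gaussian vectors with the same covariances therefore costs $\tilde O(N^{-1/2})$ in total variation. Since $\|V^{-1}\|=\tilde O(1)$, the law of (5) is within $o(1)$ of $\mathcal N(n\boldsymbol\mu,nV)$.

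Rounding turns this Gaussian law into an approximately multinomial one, as in [21]. Indeed, consider lattice points whose coordinates are within $\sqrt n\ln N$ of those of $n\boldsymbol\mu$. They carry multinomial probability $1-o(1)$. By Stirling's formula, the multinomial probability of such a point and the Gaussian probability of the unit cube around it have ratio $1+\tilde O(N^{-1/2})$. Thus
$$\mathrm{TV}\big((Q_1,\ldots,Q_K),\ \operatorname{Mult}(n;\mu(B_1),\ldots,\mu(B_K))\big)\to0.\tag{15}$$

The pool count in $B_c$ has mean $M\mu(B_c)$ and variance $O(N)$. By (4), $(M-n)\mu(B_c)\ge N/(CK)$. Chebyshev's inequality and (15) show that all quotas can be filled with probability tending to one.

Given the pilot, the output is a randomized function of the pool and $\mathbf D$. By Lemma 4, we may use the resampled pool instead. This leaves the quotas unchanged. Conditionally on the original trajectory and on feasible quotas, the output is then a random ordering of independent draws, of which $Q_c$ come from $\mu(\cdot|B_c)$. With multinomial quotas, this construction has law exactly $\mu^{\otimes n}$. Hence (15) proves (2).

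For the uniform statement, compactness reduces the claim to sequences $p_N\to p$ in $\mathcal P$. The common bounds and Doeblin's condition give $|r_j-1|\le C\rho^j$ with common constants. They also imply that $\pi$, the density of $\mu$, and each $r_j$ and $v_{i,t}$ converge boundedly in Lebesgue measure. Apart from these constants, the chain entered the proof only through (9) and (14).

Each term in (9) is a distance to the space of functions that are constant on bins, or on products of bins. The norms are uniformly equivalent, so $\delta_N\to0$ along the sequence.

For fixed $v$, the quantity $\Phi(g,v)$ is a quadratic polynomial in $g\sqrt{d\mu/dz}\in L^2(S^k)$. Along the sequence, its constant term converges, its linear coefficient converges in $L^2$, and its quadratic coefficient converges in Hilbert-Schmidt norm. Thus the set $\mathcal V$ chosen for $p$ eventually satisfies (14) for $p_N$, with $2\epsilon$ in place of $\epsilon$. This suffices for Lemma 5, and completes the proof. ∎

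### E. Proof of Theorem 2

The perturbation is the least favorable direction for a stationary mean [14]. The passage to almost every parameter follows the idea of Bahadur [22].

*Step 1: the perturbed chains.* Let $\zeta$ be bounded, with $\int\zeta(x,y)p(x,y)dy=0$ for all $x$. Define
$$(U\gamma)(y)=\int\gamma(x)\zeta(x,y)r(x,y)\pi(x)dx.$$
Fix a large $c\ge4$. The operator $U$ maps $L^c$ boundedly into $L_0^c$. By interpolation between $L^2$ and $L^\infty$, the powers of $P^*$ decay geometrically on $L^c_0$. For small $|\theta|$, the series
$$\gamma_\theta=\sum_{j\ge0}\big(\theta(1-P^*)^{-1}U\big)^j1$$
is therefore analytic in $L^c$. It has mean one and solves $\gamma=(P^*+\theta U)\gamma$.

The positive part $\gamma_\theta^+$ of this invariant signed density is also invariant. Hence
$$\gamma^+_\theta\ge(1-|\theta|\|\zeta\|_\infty)^jP^{*j}\gamma_\theta^+.$$
Its mean is at least one, so Chebyshev's inequality gives
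$$\pi\big\{\gamma_\theta^+<\tfrac12(1-|\theta|\|\zeta\|_\infty)^j\big\}\le C\rho^{2j}.$$
Thus $\gamma_\theta>0$ almost everywhere, and $\|1/\gamma_\theta\|_c$ is bounded for small $|\theta|$.

The kernel $p_\theta$ has stationary density $\gamma_\theta\pi$ and density ratio $(1+\theta\zeta)r/\gamma_\theta(y)$. For $c$ large enough, Hölder's inequality gives Assumption 1(a), with an exponent between $2$ and $q$.

Suppose that $v$ is an eigenfunction of the perturbed kernel, with eigenvalue $\omega$ of modulus one. Then $v(X_1)=\omega v(X_0)$ almost surely. The two pair laws are equivalent, so this also holds for the original chain. Hence $v/(1+|v|)$ is an eigenfunction of $P$ with eigenvalue $\omega$, and must be constant. This proves Assumption 1(b).

*Step 2: the direction.* Choose a bounded $u\in L_0^2(\pi)$ of norm one such that $t=\sigma^2(u)>0$ satisfies $R(t+k-1)>1$. Let $\hat u=(1-P)^{-1}u$ and $w(x,y)=\hat u(y)-P\hat u(x)$. Then $w(X_0,X_1)$ has conditional mean zero given $X_0$, and $\mathbb Ew^2=t$. Put
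$$g(Z_1)=u(X_1)+\frac1t\sum_{j=2}^k\zeta(X_{j-1},X_j),$$
$$b(\theta)=\frac d{d\theta}\mathbb E_\theta g,\qquad s^2(\theta)=\operatorname{Var}_\theta g,\qquad I(\theta)=\mathbb E_\theta\frac{\zeta^2}{(1+\theta\zeta)^2}.$$
These three functions are continuous near zero. The series for $\gamma_\theta$ gives
$$b(0)=\mathbb E[\zeta w]+\frac{k-1}t\mathbb E\zeta^2,\qquad s^2(0)=1+\frac{k-1}{t^2}\mathbb E\zeta^2,\qquad I(0)=\mathbb E\zeta^2.$$
As $\zeta\to w$ in mean square, $b(0)^2/(s^2(0)I(0))\to t+k-1$. By truncating and conditionally centering $w$, we can thus choose $\zeta$, and then $\theta_0$, so that
$$Rb(\theta)^2>s^2(\theta)I(\theta)\qquad\text{for }|\theta|\le\theta_0.\tag{16}$$

*Step 3: data processing.* Suppose that an extractor succeeds on a set of parameters of positive measure. By Egorov's theorem, it succeeds uniformly on a subset of positive measure. By Steinhaus's theorem, for every large $N$ this subset contains two points $\theta_N$ and $\theta'_N=\theta_N+N^{-1/2}$. Pass to a subsequence along which $\theta_N\to\theta$.

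The relative entropy of the trajectory law at $\theta_N'$ from that at $\theta_N$ tends to $I(\theta)/2$. This follows from the chain rule and a Taylor expansion. The initial state contributes at most $\|\gamma_{\theta'_N}-\gamma_{\theta_N}\|_4^2\|1/\gamma_{\theta_N}\|_2=o(1)$.

Let $Y_1,\ldots,Y_n$ be the output. By (2) and the central limit theorem, the statistic $n^{-1/2}\sum_i(g(Y_i)-\mathbb E_{\theta_N}g)$ converges in law to $\mathcal N(0,s^2(\theta))$ at $\theta_N$, and to $\mathcal N(\sqrt R\,b(\theta),s^2(\theta))$ at $\theta'_N$. Data processing and the lower semicontinuity of relative entropy give
$$\frac{Rb(\theta)^2}{2s^2(\theta)}\le\frac{I(\theta)}2.$$
This contradicts (16). ∎

### F. Proof of Theorem 3

By keeping the first state of each output block, we may assume $k=1$. Fix an integer $m>1+1/R$ and a small $\rho\in(0,1)$.

*Step 1: construction.* For each stage $s\ge1$, introduce $s^3$ *tracks*. Track $i$ has a length $L_i\in\{1,\ldots,m\}$ and states $(i,1),\ldots,(i,L_i)$. There is also a hub state.

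The restart law $\nu$ gives mass $\nu_i=s^{-2}4^{-s}$ to $(i,1)$ for each track $i$ of stage $s$. The remaining mass $5/9$ goes to the hub. From $(i,a)$ with $a<L_i$, the chain advances to $(i,a+1)$ with probability $\rho$. In all other cases, its next state is drawn from $\nu$. The stationary probabilities are
$$\pi(i,a)=\nu_i\rho^{a-1}/\bar t,$$
in which $\bar t\in[1,1/(1-\rho)]$ is the mean time between restarts.

Assign disjoint intervals of $[0,1]$ to the hub and to all pairs $(i,a)$ with $a\le m$. Replacing each state by an independent uniform point of its interval gives a chain with densities. An extractor for it yields one for the discrete chain.

The ratio $r$ is bounded on restart transitions, and is at most $Cs^24^s$ on advances in stage $s$. Hence, for $1\le q<2$,
$$\|r\|_q^q\le C+C\sum_ss4^{-s}(s^24^s)^{q-1}<\infty.$$
The kernel dominates $(1-\rho)\nu$, so the chain is uniformly ergodic. Interpolation between $L^1$ and $L^\infty$ gives $\|P^j\|_{L^2_0\to L^2_0}\le2\rho^{j/2}$. Thus $\tau\le1+\epsilon$ if $\rho$ is small.

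Suppose that an extractor of rate $R$ succeeds for every choice of lengths. Draw the $L_i$ independently and uniformly. By dominated convergence, the joint law of the lengths and the output is within $o(1)$ of that of the lengths and a conditionally i.i.d. sample. We take $N=4^s$ and let $s\to\infty$.

*Step 2: what the output must contain.* A run along a track of length $j$ visits exactly $h$ states with probability
$$w(h|j)=\begin{cases}\rho^{h-1}(1-\rho),&h<j,\\ \rho^{j-1},&h=j,\\0,&h>j.\end{cases}$$
Put $\bar w(h)=m^{-1}\sum_jw(h|j)$ and $\beta=\mathbb E[1/\bar t]$. Changing one length in stage $s$ changes $\bar t$ by $o(1)$. Hence $\mathbb E[\mathbf 1\{L_i=j\}/\bar t]=\beta/m+o(1)$ for tracks in that stage.

Let $\mathcal A$ be the set of stage $s$ tracks that appear in the output, redefined to be empty if there are more than $2Rms$ of them. In an i.i.d. sample, the number of points in stage $s$ is binomial with mean at most $Rms$. The expected number of pairs of these points on a common track is $O(1/s)$. Therefore
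$$\frac1s\,\mathbb E\,\#\{i\in\mathcal A:L_i=j\}=\frac{R\beta}m\sum_{h=1}^mh\,w(h|j)+o(1).\tag{17}$$
Since $|\mathcal A|/s$ is bounded, (17) also holds for the extractor.

*Step 3: what the input reveals.* Say that a stage $s$ track has class $0$ if the input does not visit it. Say that it has class $h\ge1$ if the input contains exactly one run along it, and this run is complete and visits $h$ states. The expected number of other stage $s$ tracks is $o(1)$.

The likelihood of the input factors over the lengths, apart from the factor $1/\bar t$ of the initial state. Hence, uniformly over inputs, the posterior probability of $L_i=j$ is $1/m+o(1)$ in class $0$, and $w(h|j)/(m\bar w(h))+o(1)$ in class $h$.

Let $sa_h$ be the expected number of class $h$ tracks in $\mathcal A$. Given the input, $\mathcal A$ is independent of the lengths. Thus (17) becomes
$$\sum_{h=1}^mw(h|j)\Big(a_0+\frac{a_h}{\bar w(h)}-R\beta h\Big)=o(1),\qquad j=1,\ldots,m.$$
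The matrix $(w(h|j))$ is triangular and invertible, so every bracket is $o(1)$. Subtracting the case $h=1$ from the case $h=m$ gives
$$R\beta(m-1)\le\frac{a_m}{\bar w(m)}+o(1).$$
On the other hand, $sa_m$ is at most the expected number of input visits to states $(i,m)$ of stage $s$. This expectation is $s(\beta\bar w(m)+o(1))$. Hence $R(m-1)\le1$, which contradicts the choice of $m$. ∎

## V. Examples

Suppose that the chain satisfies Assumption 1 and is reversible. Let $\lambda\in[0,1)$ be the largest point of the spectrum of $P$ on $L_0^2$. The spectral theorem gives $\tau=(1+\lambda)/(1-\lambda)$. The optimal rates for states and for pairs are, respectively,
$$\frac{1-\lambda}{1+\lambda}\qquad\text{and}\qquad\frac{1-\lambda}2.$$
The Gaussian autoregression with coefficient $\lambda\in(0,1)$ is an example with unbounded support. Its density ratio is in $L^q$ for $q<1+1/\lambda$.

Next, consider a random walk on the torus $[0,1)^d$ whose steps have a bounded density with Fourier coefficients $\lambda_j$. Assumption 1 holds, and diagonalizing $P$ gives
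$$\tau=\sup_{j\in\mathbb Z^d\setminus\{0\}}\frac{1-|\lambda_j|^2}{|1-\lambda_j|^2}.$$
Table I evaluates this formula for the four chains simulated in [7]. The first three have discontinuous kernels, and the first two have kernels that vanish on a set of positive measure.

| Law of each step coordinate | $\tau$ | Optimal rate for pairs |
|---|---|---|
| Uniform on $[-0.1,0.1]$ | 30.00 | 0.032 |
| Uniform on $[-0.3,0.3]$ | 3.04 | 0.248 |
| Density $1.5-z$ on $[0,1]$, $d=1$ | 1 | 0.500 |
| Density $1.5-z$ on $[0,1]$, $d\ge2$ | 1.05 | 0.487 |
| Gaussian, standard deviation $0.2$ | 2.66 | 0.273 |

TABLE I. The number of independent pairs that can be extracted per observation.

## VI. Conclusion

We have shown that, for ergodic and aperiodic chains with density ratio in $L^q$ for some $q>2$, independent blocks of length $k$ can be extracted at every rate below $1/(\tau+k-1)$ without knowledge of the kernel. No higher rate is achievable throughout a neighborhood of a chain, and the integrability exponent cannot be lowered below two. Consequently, i.i.d. limit laws and rates in probability for entropy estimators apply to the entropy rate after a preprocessing step whose optimal cost is known.

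The results are asymptotic, and they concern estimators applied to the extracted sample. They do not by themselves bound mean square errors. The boundary cases $q=2$ and $R=1/(\tau+k-1)$ are not settled here.
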